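# Sharp Exploration Thresholds and Round Complexity for Multi-Round Value Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Round Value Factorization (MRVF; Tao et al., 2026) repeatedly fits a monotonic value function to clipped payoff increments. Its optimality guarantee needs the exploration rate ε to lie below an unspecified, payoff-dependent level, and it bounds the number of rounds only through the number $N$ of joint actions. We sharpen both parts in the same model, uniformly over all payoffs. Under decentralized exploration, which the original guarantee does not cover, strict improvement holds if and only if it is more likely that no agent deviates than that at least two do. Under centralized exploration with $n$ agents and $m$ actions each, the threshold is $1-(1+o(1))\frac{n}{(n-1)m}$ for fixed $n$, and $1-\Theta(\log n/\sqrt n)$ for fixed $m$. We also show that the optimality gap contracts geometrically: with centralized exploration and $\epsilon\le1/5$, relative accuracy η takes $O(\sqrt N\log(1/\eta))$ rounds. Exact optimality, in contrast, can take $\Omega(N/\log^4N)$ rounds.

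## 1. Introduction

Cooperative multi-agent reinforcement learning (MARL) has to optimize over exponentially many joint actions. Monotonic factorizations such as QMIX (Rashid et al., 2018) let each agent maximize its own value, but the resulting greedy action can be poor when the payoff is not monotonic.

Tao et al. (2026) describe the possible outcomes of training as *stable points* and propose MRVF to escape the suboptimal ones. Their main guarantee combines two theorems. Their Theorem 5.3 says that, for each non-constant payoff and all sufficiently small centralized exploration rates, no action of minimum payoff is stable. Clipping therefore makes each round improve on the preceding one. Their Theorem 5.2 concludes that an optimal action appears after finitely many rounds.

This leaves open which rates can be used without knowing the payoff, whether centralized exploration is necessary, and how much progress a round makes. We address all three questions.

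**1) For each round, we locate the exploration threshold.** For decentralized exploration we find it exactly, for every $n$ and $m$ (Theorem 4.2). For centralized exploration we give an explicit sufficient range, and matching upper and lower asymptotics as either $m$ or $n$ grows (Theorem 4.3). As the team grows, the first threshold tends to 0 and the second tends to 1.

**2) Across rounds, we replace finiteness by a rate.** The optimality gap contracts by a payoff-independent factor (Theorem 5.1). For exact optimality, we show that the worst case over games with at most $N$ joint actions is $N$ rounds, up to logarithmic factors (Theorem 5.2).

## 2. Related Work

**Analyses of Monotonic Factorization.** Rashid et al. (2020) model QMIX as an exact least-squares projection. Mahajan et al. (2019) give matrix games in which QMIX is suboptimal, and observe that more exploration can hurt. We ask when a *worst* action can persist, and treat all payoffs at once.

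**Fixed Points of Greedy Learning.** Wang et al. (2021) prove local stability of linear factorization for small ε. Wan et al. (2022) study self-transitions of the greedy action and reshape the targets of inferior actions. Hu et al. (2025) analyze gradient flow for non-monotonic mixers. The closest work is Tao et al. (2026), whose model and algorithm we use. We know of no later sharpening of their guarantee.

**Optimistic Targets.** Zhao et al. (2024) clip advantages in policy gradients. Li (2026) compares clipping with exponential optimism and shows that the optimism needed in a coordination game grows linearly with team size. The power targets in Theorem 5.1 are in the same spirit.

## 3. Background

### 3.1 Dec-POMDP

There are $n\ge2$ agents with finite action sets $\mathcal U_i$. Put $\mathcal U=\prod_i\mathcal U_i$, $N=|\mathcal U|$ and $m=\min_i|\mathcal U_i|\ge2$, and let μ be the uniform distribution on $\mathcal U$.

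The idealized model treats each action-observation history τ separately. We therefore fix τ and write $Q=Q_{\rm jt}(\tau,\cdot)$. None of our thresholds depends on $Q$, so they hold for all histories simultaneously, even if there are infinitely many.

### 3.2 Ideal QMIX

An *ordering* σ ranks the actions of each agent. Its *top* is the joint action made of the highest-ranked actions. A function $h:\mathcal U\to\mathbb R$ is *σ-monotone* if it is nondecreasing in each coordinate under σ, and *representable* if it is σ-monotone for some σ. These are exactly the functions $f_{\rm mon}(Q_1,\dots,Q_n)$ with a nondecreasing mixer. The top is the greedy action, with ties between individual values broken arbitrarily.

Given a target $g$ and a sampling distribution π, the *ideal QMIX* minimizes
$$\sum_u\pi(u)\,(h(u)-g(u))^2 \tag{1}$$
over all orderings σ and all σ-monotone $h$.

### 3.3 Stable Points and MRVF

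The sampling distribution $\pi_v$ depends on the current greedy action $v$ and on $\epsilon\in(0,1]$.

- The *centralized* rule is $\pi_v=(1-\epsilon)\delta_v+\epsilon\mu$.
- Under the *decentralized* rule, each agent independently plays $v_i$ with probability $1-\epsilon$ and a uniform action otherwise.

**Definition 3.1 (Stable point; Tao et al., 2026).** An action $v$ is *stable* for $g$ if some minimizer of (1) under $\pi_v$ has top $v$. It is *strongly stable* if every minimizer has top $v$.

MRVF uses the targets $g_1=Q$ and $g_k=(Q-Q(\bar u^{k-1}))_+$ for $k\ge2$. A *run* is a sequence in which $\bar u^k$ is stable for $g_k$, stopped once an optimal action appears. As in Tao et al. (2026), the guarantees concern rounds that end at stable points.

## 4. Sharp Exploration Thresholds for Strict Improvement

We require the conclusion of Tao et al.'s Theorem 5.3 for all payoffs at once.

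**Definition 4.1 (Admissible rule).** A sampling rule is *admissible* if, for every non-constant $g$, no action in $\arg\min g$ is stable.

Admissibility is equivalent to strict improvement in every run of every game. In one direction, every non-improving action minimizes $g_k$, so it cannot be selected. In the other, if $v\in\arg\min g$ is stable, then the game $Q=g$ has the run $v,v,\dots$

In this section all agents have $m$ actions, unless stated otherwise. The proofs are in Appendix B.

### 4.1 Decentralized Exploration

**Theorem 4.2.** Let $x_n$ be the positive root of $(1+x)^n=2+nx$. The decentralized rule is admissible if and only if
$$\epsilon<\frac{m}{m-1}\cdot\frac{x_n}{1+x_n}.$$
Equivalently, the number $d$ of agents that deviate from the greedy action must satisfy $\Pr(d\ge2)<\Pr(d=0)$.

As $n\to\infty$, $nx_n$ tends to the positive root $1.146\ldots$ of $e^\lambda=2+\lambda$.

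Centralized exploration is thus not necessary for strict improvement. With eight agents and six actions, as in the predator-prey task of Tao et al., the decentralized threshold is about 0.166, well above their final rate of 0.05.

### 4.2 Centralized Exploration

Let $E(n,m)$ be the supremum of the $E\le1$ such that the centralized rule is admissible for every $\epsilon<E$.

**Theorem 4.3.**

(a) The centralized rule is admissible whenever $\epsilon\le\max\{\frac12,\frac{m-1}{m+1}\}$. This also holds for unequal action sets.

(b) For fixed $n$ and $m\to\infty$,
$$1-E(n,m)=(1+o(1))\,\frac{n}{(n-1)m}.$$

(c) There is an absolute constant $C$ with $1-E(n,m)\le C\sqrt{m/n}\,\ln n$. For fixed $m$ and $n\to\infty$,
$$1-E(n,m)=\Theta\!\left(\frac{\log n}{\sqrt n}\right).$$

By (a) and (c), $E(n,m)\to1$ whenever $N\to\infty$.

The idea behind both theorems is that a fit with a worst action $v$ on top must take its largest value at $v$, where the sampling weight is concentrated. We dominate that fit, away from $v$, by a sum of representable functions that vanish at $v$. If their total norm is small, one of them gives a better fit.

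## 5. Round Complexity of Multi-Round Value Factorization

### 5.1 Contraction of the Optimality Gap

Put $\Delta_0=\max Q-\min Q$ and $\Delta_k=\max Q-Q(\bar u^k)$.

**Theorem 5.1.** Every admissible rule has a finite constant $H$, independent of $Q$, such that every run satisfies
$$\Delta_k\le(1-1/H)\,\Delta_{k-1}.$$
For the centralized rule, let $\theta^2=\min\{\frac{\epsilon}{1-\epsilon},\,\epsilon\frac{m+1}{m-1}\}$. If $\theta<1$, one can take $H\le1+2\sqrt N/(1-\theta)$.

If rounds $k\ge2$ instead use the targets $g_k^{\,p}$ with $p\ge\log_2H$, then $\Delta_k\le\Delta_{k-1}/2$ in those rounds.

For centralized exploration with $\epsilon\le1/5$ we have $H\le5\sqrt N$. Unmodified MRVF therefore reaches $\Delta_k\le\eta\Delta_0$ within $\lceil5\sqrt N\ln(1/\eta)\rceil$ rounds. With a power $p=O(\log N)$, it needs at most $1+\lceil\log_2(1/\eta)\rceil$ rounds.

### 5.2 The Cost of Exact Optimality

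A strictly improving run has at most $N$ rounds. For MRVF this count is tight up to logarithmic factors, so the dependence on η above cannot be removed.

**Theorem 5.2.** Use the centralized rule with any $\epsilon\in(0,1]$. For every integer $b\ge2$ there is a one-step game with $2^b\le N=O(b^42^b)$ joint actions in which each of the first $2^{b-1}=\Omega(N/\log^4N)$ rounds has exactly one stable point. That point is strongly stable and not optimal. The same holds with the targets $g_k^{\,p}$ in rounds $k\ge2$, for any given $p>0$.

The game has $O(\log\log N)$ agents, all but one of them binary. Because its stable points are unique, no rule for choosing among stable points can shorten the run.

## 6. Conclusion

Strict improvement in MRVF holds on a payoff-independent range of exploration rates. We determined this range exactly for decentralized exploration and asymptotically for centralized exploration. Within it the optimality gap contracts geometrically, although exact optimality can take nearly as many rounds as there are joint actions.

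## Appendix A. Relationship to Existing Work

**Relationship to Tao et al.** Their proof lets $\epsilon\to0$ and compares the fit with a constant function raised at one better action. We keep ε fixed and compare the fit with a family of competitors built from it. The upper bound of $N$ rounds is their counting argument.

**Borrowed tools.** Lemma B.1 is an instance of the duality between support functions and atomic norms (see Chandrasekaran et al., 2012). The lower bound in Theorem 4.3(c) adapts the random monotone function of Talagrand (1996), whose noise sensitivity was studied by Mossel and O'Donnell (2003).

## Appendix B. Proofs

### B.1 Two Lemmas

Fix $v$, and put $Z(u)=\{i:u_i\ne v_i\}$ and $d(u)=|Z(u)|$. Inner products and norms use the weights $\pi_v$, or a stated positive multiple of them. Define
$$\Gamma(g)=\max\{\langle g,h\rangle:\ h\text{ representable},\ \|h\|\le1\},$$
and define $\Gamma_v(g)$ in the same way using only orderings with top $v$.

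Both functionals are positively homogeneous and 1-Lipschitz. Optimizing the scale of $h$ shows that the corresponding least losses are $\|g\|^2-\Gamma(g)^2$ and $\|g\|^2-\Gamma_v(g)^2$. Hence $v$ is stable if and only if $\Gamma_v(g)=\Gamma(g)$.

Indicators of single actions are representable, so $\Gamma(g)>0$ whenever $g$ has a positive entry. By compactness we may define
$$\vartheta=\max\{\Gamma_v(g)/\Gamma(g):\ g\ge0,\ g(v)=0,\ \|g\|=1\}.$$
Relabeling actions shows that ϑ does not depend on $v$. Adding a constant to a target, or multiplying it by a positive number, preserves its stable points. Thus **the rule is admissible if and only if $\vartheta<1$.**

Let $\mathcal F$ consist of the functions $f\ge0$ with $f(v)=1$ that are monotone for an ordering with top $v$. Each satisfies $f\le1$. A *cover* of $f$ is a finite family of representable functions $h_j$ with $\sum_jh_j\ge f$ on $\mathcal U\setminus\{v\}$. Its *cost* is $\sum_j\|h_j\|$.

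**Lemma B.1.** If every $f\in\mathcal F$ has a cover of cost less than $\|f\|$, then $\vartheta<1$. If every $f\in\mathcal F$ has a cover of cost at most $\theta\|f\|$, then $\vartheta\le\theta$.

*Proof.* Let $g$ attain ϑ. Since $g\ge0$ and taking positive parts preserves monotonicity, $\Gamma_v(g)$ is attained at $f/\|f\|$ for some $f\in\mathcal F$. Since also $g(v)=0$, every cover of $f$ satisfies
$$\Gamma_v(g)\|f\|=\langle g,f\rangle\le\sum_j\langle g,h_j\rangle\le\Gamma(g)\sum_j\|h_j\|.\qquad\square$$

**Lemma B.2.** Suppose $g\ge0$ depends only on $Z(u)$. Under either rule, (1) has a minimizer $h\ge0$ that depends only on $Z(u)$. Moreover, there is a set $S$ of agents such that adding an element of $S$ to $Z$ never decreases $h$, and adding any other element never increases it.

*Proof.* Take a minimizer. It is nonnegative, since otherwise its positive part would be better. For agent $i$, all slices $\{u_i=a\}$ with $a\ne v_i$ have the same targets and weights. Copy the fit from the slice with the least loss to all of them. This does not increase the loss and preserves monotonicity in the other coordinates. The copied slice is also pointwise comparable with the slice $\{u_i=v_i\}$, so the result is representable. Repeat for each agent. □

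### B.2 Proof of Theorem 4.2

Let $q=\epsilon(m-1)/m$ be the probability that an agent deviates, and put $x=q/(1-q)$. Scale the weights so that $v$ has weight 1. The actions with deviation set $Z$ then have total weight $x^{|Z|}$. The function $(1+x)^n-nx$ is strictly increasing for $x>0$, so both conditions in the theorem say $x<x_n$. Note that $x_n\le1$, because $2^n\ge2+n$.

**First, the rule is admissible if $x<x_n$.**

Let $f\in\mathcal F$. For $t\in(0,1)$ define
$$T_i(t)=\{a\ne v_i:f(a,v_{-i})>t\},\qquad\alpha_i(t)=\frac{x\,|T_i(t)|}{m-1},\qquad z(t)=\sum_i\alpha_i(t)\le nx.$$
Let $h_t$ be the indicator of $\prod_i(T_i(t)\cup\{v_i\})\setminus\{v\}$. It is representable: rank $T_i(t)$ first, then $v_i$, then the rest.

If $u\ne v$ and $f(u)>t$, then $f(u_i,v_{-i})\ge f(u)>t$ for every $i$, so $h_t(u)=1$. Thus $\int_0^1h_t\,dt$, which is a finite sum, covers $f$. By the AM–GM inequality,
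$$\|h_t\|^2=\prod_i(1+\alpha_i(t))-1\le F(z(t))^2,\qquad F(z):=\sqrt{(1+z/n)^n-1}.$$
Counting only actions with $d\le1$ gives
$$\|f\|^2\ge1+\int_0^12t\,z(t)\,dt. \tag{2}$$

Put $\phi=F(nx_n)=\sqrt{1+nx_n}$. We claim that $\phi F(z)-z$ is strictly increasing on $[0,nx_n]$. In the interior of this interval,
$$F'(z)=\frac{1+F^2}{2F\,(1+z/n)}.$$

- If $n\ge3$, then $F'>1/(1+x_n)\ge1/\phi$, because $(1+x_n)^2\le1+3x_n\le\phi^2$.
- If $n=2$, then $\phi=\sqrt3$ and $F'=\sqrt{1+F^2}/(2F)>1/\sqrt3$.

This proves the claim. The value at $nx_n$ is 1, so $\phi F(z)<1+z$ for all $z\le nx$. The squared cost of the cover is therefore at most
$$2\int_0^1F(z(t))\int_0^tF(z(t'))\,dt'\,dt\le\int_0^12t\,\phi F(z(t))\,dt<1+\int_0^12t\,z(t)\,dt.$$
By (2) and Lemma B.1, the rule is admissible.

**Second, the rule is not admissible if $x\ge x_n$.**

Take $g=\mathbf 1[d=1]$, for which $v$ is a worst action, and put $\Lambda=nx$. The function $\mathbf 1[d\le1]$ shows that $\Gamma_v(g)^2\ge\Lambda^2/(1+\Lambda)$. It suffices to prove that $\Gamma(g)^2\le\Lambda^2/(1+\Lambda)$.

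Take $h$ and $S$ from Lemma B.2. Put $k=|S|$, $A=kx$, $B=(n-k)x$ and $\Pi=(1+x)^k$. By convexity we may average $h$ over the permutations of agents that preserve $S$. It then takes one value $h_1$ on singletons in $S$ and one value $h_2$ on the other singletons. Monotonicity gives:

- $h\ge h_1$ on the nonempty subsets of $S$, which have total weight $\Pi-1$;
- $h\ge h_2$ on ∅ and on the sets with exactly one element outside $S$, which have total weight $1+B\Pi$.

These families are disjoint. Maximizing over $h_1$ and $h_2$,
$$\Gamma(g)^2=2\langle g,h\rangle-\|h\|^2\le\frac{A^2}{\Pi-1}+\frac{B^2}{1+B\Pi}, \tag{3}$$
where the first term is absent if $k=0$ and the second if $k=n$. For $k=0$ this is the required bound. For $k=n$ the bound follows from $(1+x)^n\ge2+\Lambda$.

Now let $0<k<n$. Define
$$s_j=\frac{(1+x)^j-1}{jx}=\int_0^1(1+tx)^{j-1}dt,\qquad s=s_k.$$
The sequence $s_j$ is increasing and convex in $j$, with $s_1=1$, and $\Pi=1+As$. Subtract the right side of (3) from $\Lambda^2/(1+\Lambda)$ and multiply by $s(1+B\Pi)/A$. The result is $\Phi-1$, where
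$$\Phi=\frac{\Lambda s}{1+\Lambda}+B(sV-1),\qquad V=\frac{\Lambda^2s}{1+\Lambda}+1-A.$$
We must show that $\Phi\ge1$.

*The case $x=x_n$.* Let $\Pi'=(1+x)^{n-k}$. Then $\Pi\Pi'=2+\Lambda$ and
$$1+\Lambda=\Lambda s_n=As+\Pi Bs_{n-k}=Bs_{n-k}+\Pi'As.$$
These identities give $\Lambda s-1-\Lambda=B(s-\Pi s_{n-k})$ and $\Pi's-s_{n-k}=\frac nk(s_n-s_{n-k})$. Substituting,
$$(1+\Lambda)(\Phi-1)=B\Pi\left[\frac{\Lambda^2s^2}{\Pi}+\frac nk(s_n-s_{n-k})-1-\Lambda\right].$$
Since $s$ is the mean of $(1+x)^0,\dots,(1+x)^{k-1}$, AM–GM gives $s^2\ge\Pi/(1+x)$. With $y=(n-1)x$, convexity gives
$$\frac nk(s_n-s_{n-k})\ge\frac n{n-1}(s_n-1)=\frac1y.$$
As $\Lambda=x+y$, the bracket is at least
$$\frac{\Lambda^2}{1+x}+\frac1y-1-\Lambda=(y-1)^2\left(\frac1y+\frac1{1+x}\right)\ge0.$$

*The case $x>x_n$.* For $x\ge x_n$ we have $e^\Lambda\ge2+\Lambda$, and so $\Lambda>1$. Using $s\ge1$ and $ds/dx\ge(k-1)/2$,
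$$\frac{dV}{dx}\ge\frac{3n}4+\frac{k-1}4-k=\frac{3(n-k)-1}4>0.$$
At $x_n$ the first term of Φ equals $s/s_n\le1$, so $sV\ge1$ there. From $x_n$ on, the quantities $\Lambda s/(1+\Lambda)$, $B$ and $sV-1$ are therefore nonnegative and nondecreasing. Hence $\Phi\ge1$. □

### B.3 Proof of Theorem 4.3

**Part (a).** Let $f\in\mathcal F$. The function $\mathbf 1[u\ne v]$ is representable and covers $f$. Its squared norm is less than ε, whereas $\|f\|^2>1-\epsilon$. For $\epsilon<1$ this gives
$$\vartheta^2<\epsilon/(1-\epsilon), \tag{4}$$
which settles $\epsilon\le1/2$.

For a second cover, let $h_i(u)=f(u)/d(u)$ if $u_i\ne v_i$, and $h_i(u)=0$ otherwise. Take the ordering of $f$ and move $v_i$ to the bottom. On $\{u_i\ne v_i\}$, both $f$ and $1/d$ are nonnegative and nondecreasing, so $h_i$ is monotone for the new ordering. Also $\sum_ih_i=f$ off $v$.

Put $\rho=\mathbb E_\mu[(n/d)\mathbf 1_{d\ge1}]$. By Cauchy–Schwarz and $f\le1$,
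$$\Big(\sum_i\|h_i\|\Big)^2\le\sum_{u\ne v}\pi_vf^2\frac nd\le\|f\|^2-\pi_v(v)+\sum_{u\ne v}\pi_v\Big(\frac nd-1\Big)=\|f\|^2-(1-\epsilon\rho).$$
Since $\|f\|\le1$, Lemma B.1 gives
$$\vartheta^2\le\epsilon\rho\quad\text{whenever }\epsilon\rho<1. \tag{5}$$

To bound ρ, let $d_{-i}$ count the deviations of the agents other than $i$. It stochastically dominates $D\sim{\rm Bin}(n-1,1-1/m)$, and $\mathbb E\frac1{1+D}\le\frac1{n(1-1/m)}$. Therefore
$$\rho<1+\sum_i\mu(u_i=v_i)\,\mathbb E\Big[\frac{\mathbf 1_{d_{-i}\ge1}}{d_{-i}}\Big]\le1+\frac nm\,\mathbb E\frac2{1+D}\le\frac{m+1}{m-1}. \tag{6}$$
Together, (4)–(6) prove (a).

**Part (b).** For fixed $n$, we have $\mu(d=n-1)=n/m+O(m^{-2})$ and $\mu(d\le n-2)=O(m^{-2})$. Thus $\rho=1+\frac{n}{(n-1)m}+O(m^{-2})$, and (5) gives the upper bound on $1-E$.

For the lower bound, fix $0<\omega<n/(n-1)$ and put $x=m-1$. Scale the weights so that each $u\ne v$ has weight 1. Choose ε so that the weight $1+N(1-\epsilon)/\epsilon$ of $v$ equals $\omega x^{n-1}$. Then $1-\epsilon\sim\omega/m$.

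Take $g=\mathbf 1[d=n-1]$. The function $\mathbf 1[d\le n-1]$ gives
$$\Gamma_v(g)^2\ge\Big(\frac{n^2}{n+\omega}-o(1)\Big)x^{n-1},\qquad\text{and}\quad\frac{n^2}{n+\omega}>n-1.$$
Take $h$ and $S$ from Lemma B.2. If $S$ contains some $i$, then $h([n])\ge t:=h([n]\setminus\{i\})\ge0$, and so
$$\Gamma(g)^2=2\langle g,h\rangle-\|h\|^2\le(n-1)x^{n-1}+2tx^{n-1}-t^2x^n\le(n-1)x^{n-1}+x^{n-2}.$$
For large $m$ this contradicts $\Gamma\ge\Gamma_v$. Hence $S=\emptyset$, and the worst action $v$ is stable. Letting ω approach $n/(n-1)$ proves (b).

**Part (c), upper bound.** Use the weights $\mu+w\delta_v$ with $w=(1-\epsilon)/\epsilon$. For $f\in\mathcal F$ put $X=\mathbb E_\mu f^2\le1$, so that $\|f\|^2=X+w$.

Choose a random set $S$ of agents, including each independently with probability $q=2\ln n/n$. Define
$$h_S(u)=f(v_S,u_{-S})\,\mathbf 1[u_S\ne v_S].$$
This function is representable: in the ordering of $f$, move $v_i$ to the bottom for each $i\in S$. Since $f(v_S,u_{-S})\ge f(u)$,
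$$\mathbb E_Sh_S(u)\ge\big(1-(1-q)^{d(u)}\big)f(u)\ge(1-n^{-1/2})f(u)\qquad\text{if }d(u)\ge n/4.$$
The remaining actions $u\ne v$ are covered by the $n$ representable functions $\mathbf 1[d<n/4,\ u_i\ne v_i]$. By Hoeffding's inequality each has norm at most $e^{-n/16}$.

For $u\sim\mu$, the point $(v_S,u_{-S})$ has independent coordinates, each with $\chi^2$-divergence $q^2(m-1)$ from uniform. By ${\rm KL}\le\chi^2$ and Pinsker's inequality, its law is within total variation distance $\delta=\sqrt{2m/n}\,\ln n$ of μ. Hence $\mathbb E_S\|h_S\|^2\le X+\delta$. The combined cover has squared cost at most
$$\Big(\frac{\sqrt{X+\delta}}{1-n^{-1/2}}+ne^{-n/16}\Big)^2\le X+O(\delta),$$
with an absolute implied constant. As $w\ge1-\epsilon$, this is less than $X+w$ once $1-\epsilon\ge C\sqrt{m/n}\,\ln n$.

**Part (c), lower bound.** Fix $m$ and let $n$ be large. Put
$$\ell=\lfloor\sqrt n\rfloor,\qquad k_0=\lfloor\tfrac14\log_mn\rfloor,\qquad J=\lfloor\tfrac12e^{-3m}m^\ell\rfloor.$$
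Draw $J$ independent uniform ℓ-subsets of the agents, called *clauses*. An action *satisfies* a clause if it agrees with $v$ on that clause. Let $g(u)=1$ if $u\ne v$ and $u$ satisfies some clause, and $g(u)=0$ otherwise.

For $1\le|S|\le k_0$, let $X_S$ be the set of $u$ such that:

- $(v_S,u_{-S})$ satisfies exactly one clause;
- $u$ satisfies this clause; and
- this clause meets $S$ in exactly one agent.

Let $X_\emptyset$ be the set of actions that satisfy exactly one clause. None of these sets contains $v$, which satisfies every clause.

A given clause meets $S$ in exactly one agent with probability $(1+o(1))|S|/\sqrt n$, and a uniform $u$ satisfies it with probability $m^{-\ell}$. Conditionally on this, Chebyshev's inequality shows that $(v_S,u_{-S})$ has at most $n/m+3\sqrt n$ agreements with $v$, with probability at least 3/4. In that event each other clause is satisfied with probability at most $e^{3m}m^{-\ell}$, so with probability at least 1/2 none is. The same count applies to $X_\emptyset$. Summing over clauses, there is $c=c(m)>0$ with
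$$\mathbb E\,\mu(X_S)\ge2c|S|/\sqrt n,\qquad\mathbb E\,\mu(X_\emptyset)\ge2c.$$

McDiarmid's (1989) inequality says that a function of $J$ independent inputs, which changes by at most $a$ when one input changes, falls $t$ below its mean with probability at most $\exp(-2t^2/(Ja^2))$. Replacing one clause changes $\mu(X_S)$ by at most $2m^{k_0-\ell}$. With $t=c/\sqrt n$, the failure probability is at most $\exp(-c^2m^\ell/(2n^{3/2}))=o(2^{-n})$. We can therefore fix clauses such that, for all these sets $S$,
$$\mu(X_S)\ge c|S|/\sqrt n,\qquad\mu(X_\emptyset)\ge c.$$

Use the weights $\mu+w\delta_v$ with $w=ck_0/(4\sqrt n)$. The function $g+\mathbf 1_{\{v\}}$ is monotone with top $v$ and has loss $w+1/N$. Suppose a minimizer $h$, necessarily valued in $[0,1]$, has an ordering whose top differs from $v$ on a set $S_0\ne\emptyset$ of agents.

Take a nonempty $S\subseteq S_0$ with $|S|\le k_0$. For $u\in X_S$, let $i$ be the agent in which its clause meets $S$. Form $u'$ by replacing $u_i$ with agent $i$'s top action. Then $g(u)=1$, $g(u')=0$ and $h(u')\ge h(u)$, so the two squared errors sum to at least 1/2. The pairs $(u,u')$ are disjoint, because $u'_{-S}$ determines the clause, and hence $i$ and $u$. Consequently,
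$$\mathbb E_\mu(h-g)^2\ge\frac{c|S|}{2\sqrt n}. \tag{7}$$

If $|S_0|\ge k_0$, then (7) gives a loss of at least $2w>w+1/N$.

If $|S_0|<k_0$, put $t=h(v)$ and $\beta=cn^{-1/4}/4$. We have $h\le t$ on $\{u_{S_0}=v_{S_0}\}$. Conditioning on this event can only help to satisfy a clause, so the part of it where $g=1$ has measure at least $cm^{-k_0}-1/N\ge2\beta$. Hence $\mathbb E_\mu(h-g)^2\ge2\beta(1-t)^2$. Averaging this bound with (7), the loss is at least
$$\frac c{4\sqrt n}+\beta(1-t)^2+wt^2\ge\frac c{4\sqrt n}+w-\frac{w^2}\beta>w+\frac1N,$$
since $w^2/\beta=O(n^{-3/4}\log^2n)$.

Both cases contradict minimality. So the worst action $v$ is stable at $\epsilon=1/(1+w)$, and $1-E=\Omega(\log n/\sqrt n)$. □

### B.4 Proof of Theorem 5.1

Let $v$ be stable for a target $g$, and shift $g$ so that $g(v)=0$. Write $g=g_+-g_-$. By the Lipschitz property and the definition of ϑ,
$$\Gamma(g_+)-\|g_-\|\le\Gamma(g)=\Gamma_v(g)\le\vartheta\,\Gamma(g_+)+\|g_-\|.$$
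Put $\pi_{\min}=\min_u\pi_v(u)$. The indicator of a best action gives $\Gamma(g_+)\ge\sqrt{\pi_{\min}}\max g$. Also $\|g_-\|\le\sqrt{1-\pi_v(v)}\,|\min g|$. Combining these bounds and undoing the shift,
$$g(v)-\min g\ge\frac{\max g-\min g}{H},\qquad H:=1+\frac2{1-\vartheta}\sqrt{\frac{1-\pi_v(v)}{\pi_{\min}}}. \tag{8}$$

Applying (8) to $g_1=Q$ gives $\Delta_1\le(1-1/H)\Delta_0$. For $k\ge2$, the target $g_k$ has minimum 0 and maximum $\Delta_{k-1}>0$. So (8) shows that the payoff increases by at least $\Delta_{k-1}/H$. With the target $g_k^{\,p}$ it increases by at least $H^{-1/p}\Delta_{k-1}\ge\Delta_{k-1}/2$.

For the centralized rule, the ratio under the root in (8) is $N-1$, and (4)–(6) give $\vartheta\le\theta$. □

### B.5 Proof of Theorem 5.2

Put $M=2^b$, $\zeta=1/(400b)$ and $T=Cb^2M$, where $C$ is a sufficiently large absolute integer. The actions of agent 1, called *rows*, are:

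- *data rows* $j\in\{0,\dots,M-1\}$, with binary digits $j_0,\dots,j_{b-1}$;
- $M-e2^l$ *offset rows* of type $(l,e)$, for each $0\le l<b$ and $e\in\{0,1\}$;
- two further sets $\mathcal A$ and $\mathcal B$ of $T$ rows each.

A *column* is a 0/1 function of the rows. Let $y_{l,e}$ equal 1 exactly on the data rows with $j_l=e$, on the offset rows of type $(l,e)$, and on $\mathcal B$. We use 16 copies of each $y_{l,e}$, together with $4b-1$ copies of $\mathbf 1_{\mathcal A}$ and $144b$ copies of $1-\mathbf 1_{\mathcal B}$. This makes fewer than $180b$ columns.

At *stage* $k\in\{1,\dots,M/2+1\}$, the data rows with $j<k-1$ or $j>M-k$ are *dead*, and all other rows are *live*. Fix $k\le M/2$, and let $R=2T+O(bM)$ be the number of live rows. For large $C$,
$$\tfrac12-\zeta\le\frac TR\le\frac{T+2M}R\le\tfrac12+\zeta,\qquad\frac{5M}T\le\zeta. \tag{9}$$

List the live rows from highest to lowest rank. The *error* of a column is its squared distance from the nonincreasing sequences. We use the following standard facts (Robertson et al., 1988). The best nonincreasing fit is constant on consecutive blocks and equals the mean of the data on each. Its first value is the largest prefix mean, and its last value is the smallest suffix mean.

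**Step 1: every list of least total error starts with row $M-k$.**

*The rows of $\mathcal B$ come last.* Suppose $\nu>0$ of them lie outside the last $T$ positions. Pair them with the ν other rows in those positions. Each copy of $1-\mathbf 1_{\mathcal B}$ has error at least $\nu/2$, so swapping the pairs saves at least $72b\nu$. In each of the other $36b-1$ columns the swap changes at most $2\nu$ entries. Keeping the old fit shows that the error there rises by at most $2\nu$. The swap is thus a strict improvement.

*Only the first $5M$ positions matter for $y_{l,e}$.* Let $\mathcal B$ be last. Let $f$ be the fit of $y=y_{l,e}$ and let φ be its last value. There are at most $2M$ ones outside $\mathcal B$, so (9) gives $|\varphi-\frac12|\le\zeta$. The last block has mean less than 1, so it contains $\mathcal B$. The earlier blocks have mean at least $\varphi\ge2/5$, so they lie within the first $5M$ positions.

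Let $\gamma_{l,e}$ be the error saved by $f$ relative to the best constant fit. Then
$$\gamma_{l,e}\le\sum_{i\le5M}\big[(y_i-\varphi)^2-(y_i-f_i)^2\big].$$
In this sum a zero contributes at most 0, and a one contributes at most $\frac14+2\zeta$. An *inversion*, meaning a zero together with a later one, contributes at most $\varphi^2+(1-\varphi)^2-\frac12\le2\zeta$.

*The best lists put a single data row first.* Suppose the first $5M$ positions hold $\nu_1$ data rows and $\nu_2$ offset rows, and put $\nu=\nu_1+\nu_2$. Let $P$ be the largest number of disjoint pairs of rows in these positions such that each pair is an inversion in some $y_{l,e}$. Considering the fitted value $t$ at position $5M$, the error $L_{\mathcal A}$ of $\mathbf 1_{\mathcal A}$ satisfies
$$L_{\mathcal A}\ge\min_t\big[\nu t^2+(T-5M)(1-t)^2\big]\ge(1-\zeta)\nu.$$
Minimizing the total error means maximizing $\Psi=16\sum_{l,e}\gamma_{l,e}-(4b-1)L_{\mathcal A}$. Among the $y_{l,e}$, a data row has $b$ ones and an offset row has a single one. Hence
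$$\Psi\le(4+32\zeta)(b\nu_1+\nu_2)-4P-(4b-1)(1-\zeta)\nu\le1.1\nu_1-2\nu_2-4P.$$
Any two data rows form an inversion in some column, so $P\ge\lfloor\nu_1/2\rfloor$. A row of $\mathcal A$ followed by a data row is also an inversion. Therefore $\Psi>0$ only if the list starts with one data row $j$, followed by at least $5M-1$ rows of $\mathcal A$.

For such a list, the fit of $y_{l,e}$ is constant if $j_l\ne e$. If $j_l=e$, it has two blocks, the first consisting of row $j$ alone. Writing $z_{l,e}$ for the number of zeros of $y_{l,e}$ on live rows, we obtain
$$\sum_{l,e}\gamma_{l,e}=\sum_l\frac{z_{l,j_l}^2}{R(R-1)}\ge b\Big(\frac12-\zeta\Big)^2. \tag{10}$$
Placing all of $\mathcal A$ directly after $j$ gives $L_{\mathcal A}\le1$, and hence $\Psi>0$. So every optimal list has the stated form.

*The first row is $M-k$.* The live data rows are closed under $j\mapsto M-1-j$, so each digit is balanced on them. Hence $z_{l,e}=z+e2^l$ for a common $z$. Each difference $z_{l,1}^2-z_{l,0}^2=2^{l+1}z+4^l$ exceeds the sum of the preceding ones, so the sum in (10) is strictly increasing in $j$. Exchanging two data rows does not affect $L_{\mathcal A}$. The first row must therefore be the largest live data row, which is $M-k$.

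**Step 2: a target with a unique stable point.**

Add $r$ binary agents, where $r$ is the least even number with $\binom{r-1}{r/2}\ge540b$. Then $2^r=O(b\sqrt{\log b})$, so $2^b\le N=O(b^42^b)$.

Assign the columns to distinct points $\xi\in\{0,1\}^r$ having exactly $r/2$ ones. Define $Y_k$ to be 0 on dead rows. On a live row, let $Y_k$ be 1 if ξ has more than $r/2$ ones, the column's entry if ξ is assigned, and 0 otherwise. Begin with unit weights.

- Suppose some binary agent $i$ ranks 0 above 1. At least $360b$ unassigned points have $r/2$ ones and $\xi_i=0$. In each live row, each of them forms an inversion with its neighbor in direction $i$. The loss is at least $180bR$.
- Suppose all binary agents rank 1 above 0. The loss is at least the total error of the induced list of live rows. Equality is attainable when the dead rows come last, because the assigned points are pairwise incomparable. That total error is at most $45bR$. If a dead row comes first, there is a further loss of at least 1/2 at $\xi=\mathbf 1$.

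By Step 1, every minimizer has top $v_k=(M-k,\mathbf 1)$. Moreover, some minimizer $h^*$ fits $Y_k$ exactly at every unassigned ξ.

Up to scaling, the centralized rule adds a nonnegative weight at one action $u$.

- If the ξ-part of $u$ is unassigned, the loss of $h^*$ is unchanged and no loss decreases. Every minimizer still has top $v_k$.
- If it is assigned, every ordering with top $u$ has loss at least $180bR$. Instead, put the dead rows last and let the binary agents rank 1 above 0. On live rows, fit that column by the constant $Y_k(u)$ and the other columns by 1/2. Fit everything else exactly. This has no error at $u$ and loss at most $(45b+1)R$.

Thus $v_k$ is the only stable point of $Y_k$, and it is strongly stable. These conclusions rest on finitely many strict inequalities between least losses, which are continuous in the target. They therefore hold for every target sufficiently close to $Y_k$.

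**Step 3: the payoff.**

Let $t(u)=\sum_{k=1}^{M/2+1}Y_k(u)$. The $Y_k$ are nonincreasing in $k$, so $Y_k=\mathbf 1[t\ge k]$. Also $t(v_k)=k$. Set $Q(u)=-\delta^{t(u)}$. As $\delta\to0^+$,
$$Q+1\to Y_1,\qquad\frac{(Q-Q(v_{k-1}))_+}{\delta^{k-1}}=(1-\delta^{\,t-k+1})_+\to Y_k\quad(2\le k\le M/2).$$
The $p$-th power of the second expression has the same limit. For small δ, induction and Step 2 show that $v_k$ is the unique stable point of round $k$, and is strongly stable, for every $k\le M/2$. None of these actions is optimal, because the rows of $\mathcal A$ have $t=M/2+1$ at $\xi=\mathbf 1$. □

## Appendix C. Limitations

All results concern the ideal QMIX with an exact joint action value, and we report no experiments. Like Tao et al. (2026), we do not prove that a stable point always exists or that training reaches one. Large powers $p$ may be hard to fit from samples. The game in Theorem 5.2 has unequal action sets. We do not know the worst-case round count for equal action sets, or whether the factor $\sqrt N$ in the round bound of Section 5.1 can be reduced.
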